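# Differential Equation-Constrained Regression Under Model Misspecification: Sharp Limits with $k$-wise Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator that uses a differential equation should be accurate when the equation holds and reliable when it fails. We determine how far these aims are compatible when the errors are only uncorrelated or $k$-wise independent. The design is equispaced, and risks are worst-case over the error laws. For uncorrelated errors and a bounded defect in the equation, we show that the local exponential estimator of Ge and Braun is asymptotically unimprovable at an interior point, constant included, for the triangular kernel and a range of bandwidths. For every $k\ge2$, we then find the exact order of the trade-off between a compact regular solution family and a ball of functions with two or more derivatives, provided the risk allowed on the ball is $o(n^{-1/2})$. Under integrated squared error and $k$-wise independent Gaussian errors, an estimator with the optimal nonparametric rate can have the parametric rate on the solutions if and only if $k\ge4$. It can be first-order equivalent to least squares on the solutions if and only if $k\ge8$. At a point, no finite $k$ allows both rates.

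**Keywords:** Nonparametric regression; Model misspecification; Differential equations; Lower bounds; Limited independence.

## 1. Introduction

A differential equation used in a regression analysis is rarely exact. An estimator built on it therefore has two risks that matter: its risk on the solutions of the equation, and its largest risk when the equation is wrong.

Ge and Braun [11], building on Ding and Wu [8], study a differential equation-constrained (DE-constrained) local polynomial estimator for $g'=\lambda g$. They treat general first-order equations in [12]. When the equation holds, raising the Taylor degree reduces the bias, but the variance remains of order $1/(nh)$, where $h$ is the bandwidth. Their model speaks of independent observations and of uncorrelated errors, and their bias and variance calculations use only the second property. We ask whether some other estimator can remove this variance and keep its protection against misspecification.

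For fully independent errors, much is known. At a point, a polynomial gain at one function costs a logarithmic factor elsewhere (Lepski [15]; Brown and Low [6]). Under integrated loss, superefficiency is compatible with the minimax rate (Brown, Low and Zhao [7]). Model selection and aggregation provide estimators with both rates (Baraud [2]; Bellec [3]). Doumèche [10] gives minimax rates under an approximate differential constraint. Work on dependent errors, such as Hall and Hart [13], concerns the effect of correlation. Our errors have no correlation, so every linear smoother has the same risk as under independence.

We show that the answer depends on how many errors at a time are independent. It changes at four and again at eight, even when each error is exactly Gaussian. To our knowledge, these thresholds and the trade-off behind them are new.

Several tools are borrowed. Theorem 1 uses hardest one-dimensional subproblems (Donoho [9]) and two-point laws as in Hodges and Lehmann [14]. Its closest precedent is Low's bias–variance trade-off in Gaussian noise [16]. Theorem 2 uses the usual prior of bumps with random signs. It also repairs a distribution to make it $k$-wise independent, an idea found in Alon, Goldreich and Mansour [1] and sharpened through duality and hypercontractivity by O'Donnell and Zhao [17]; see also [4]. When $\lfloor k/2\rfloor$ is odd, that repair alone loses a power of $n$ under integrated loss. We recover it by a cancellation, which produces both thresholds.

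Section 2 specifies the errors and losses, Section 3 the function classes, and Section 4 the estimators. Section 5 states the results and Section 6 discusses them. All proofs are in the Appendix.

## 2. Regression Model with Limited Independence

We observe
$$y_i=g(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1}$$
The noise level is taken as the unit of measurement. Fix an integer $k\ge2$ and put
$$m=\lfloor k/2\rfloor,\qquad j=\lfloor k/4\rfloor=\lfloor m/2\rfloor .$$
Write $P_0=N(0,I_n)$. We use three classes of error laws.

- $\mathcal V$ contains all laws with mean zero and covariance $I_n$.
- $\mathcal G_k$ contains the laws under which any $k$ of the errors are independent standard normal variables.
- $\mathcal U_k$ contains the laws with $E\varepsilon_i=0$, $E\varepsilon_i^{2m}\le\kappa$, and $E\prod_i\varepsilon_i^{a_i}=\prod_iE\varepsilon_i^{a_i}$ for all nonnegative integers $a_i$ with $\sum_i a_i\le2m$.

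The constant $\kappa$ is at least $(2m-1)!!$, so $\mathcal G_k\subset\mathcal U_k$. The class $\mathcal U_2$ consists of uncorrelated errors with bounded, possibly unequal, variances.

The loss is $\|\hat g-g\|^2$, in one of two senses:
$$\|f\|^2=\|f\|_2^2=\int_0^1f^2\quad\text{(integrated)},\qquad \|f\|^2=f(x_0)^2\quad\text{(pointwise)}.$$
Here $x_0\in(0,1)$ is fixed. An estimator is any measurable function of the data, so data-driven bandwidths and degrees are allowed.

## 3. Exponential Growth Model and Its Misspecification

For a known rate $\lambda$, misspecification can be measured by the defect in the equation. For fixed $L,M>0$, let
$$\mathcal D=\{g\text{ absolutely continuous}:\ |g(x_0)|\le M,\ |g'-\lambda g|\le L\text{ a.e.}\}.$$
For smoother departures, fix an integer $\beta\ge2$ and let
$$\mathcal F=\mathcal F(L)=\Big\{g\in C^\beta[0,1]:\ \max_{0\le s\le\beta}\|g^{(s)}\|_\infty\le L\Big\}.$$
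For large $L$, this ball contains the misspecified curves $e^{x-\lambda_2x^2}$ simulated in [11]. Under $P_0$, its minimax risk for either loss is of order
$$r_*=n^{-2\beta/(2\beta+1)};$$
see [18].

We write $\mathcal M$ for the family of solutions. Two examples are of interest.

**Example 1.** The functions $ce^{\lambda x}$, with $(c,\lambda)$ in a compact set. The rate may be known or unknown.

**Example 2.** The solutions of $g'=F(x,g)$, with $g(0)$ in a compact interval. Here $F$ is known, Lipschitz and of class $C^{\beta-1}$.

## 4. Differential Equation-constrained Estimators

Let $e_p(u)=\sum_{s=0}^pu^s/s!$ and $u_i=x_i-x_0$. The estimator of degree $p\ge1$ in [11] is
$$\hat g_p(x_0)=\frac{\sum_iy_i\,e_p(\lambda u_i)K(u_i/h)}{\sum_ie_p(\lambda u_i)^2K(u_i/h)}. \tag{2}$$

Let $\tilde g$ be a measurable least squares fit over $\mathcal M$. Given a risk allowance $r$, let $\bar g$ be the ordinary local polynomial estimator of degree $\beta-1$ with the triangular kernel and bandwidth $\delta r^{1/(2\beta)}$, where $\delta$ is a small constant. Our upper bounds use a preliminary-test estimator of the familiar Hodges type:
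$$\hat g_{\rm PT}=\begin{cases}\tilde g,&\|\bar g-\tilde g\|^2\le r/4,\\ \bar g,&\text{otherwise.}\end{cases} \tag{3}$$

## 5. Asymptotic Properties

### 5.1 The Exact Constant for Uncorrelated Errors

Take $K(u)=(1-|u|)_+$, so that $R(K)=\int K^2=2/3$. Put
$$V_h=\frac{R(K)}{nh},\qquad r_h=V_h+\frac{L^2h^2}{9}.$$
The quantity $V_h$ is the variance in Theorem 2 of [11] for our design. The bandwidth minimizing $r_h$ satisfies $nL^2h^3=3$.

**Theorem 1 (Optimality of the Variance).** *Use pointwise loss and a known $\lambda$. Suppose $h\to0$ and $nL^2h^3\ge3$. Fix a solution $g_0$ of $g'=\lambda g$ with $|g_0(x_0)|<M$.*

*(a) The estimator (2) has risk at most $(1+o(1))r_h$, uniformly over $\mathcal D\times\mathcal V$. If $nh^{2p+3}\to0$, its risk at $g_0$ is $(1+o(1))V_h$.*

*(b) Every estimator with risk at most $(1+o(1))r_h$ uniformly over $\mathcal D\times\mathcal V$ satisfies*
$$\sup_{P\in\mathcal V}E_{g_0,P}\{\hat g(x_0)-g_0(x_0)\}^2\ge(1-o(1))V_h .$$

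### 5.2 The Trade-off for Every Order of Independence

The next results use the following assumptions.

(I) $\mathcal M$ is a nonempty subset of $\mathcal F(L/2)$, compact in the supremum norm.

(II) Every difference $f$ of two members of $\mathcal M$ satisfies $\|f\|_\infty+\|f'\|_\infty\le C_1\|f\|_2$.

(III) The allowance $r=r_n$ satisfies $r\ge r_*$ and $nr^2\to0$.

Both examples satisfy (I) for large $L$. In Example 1, a difference solves $f''-(\lambda_1+\lambda_2)f'+\lambda_1\lambda_2f=0$. Then (II) follows from continuity and compactness in the rates and the normalized initial values. In Example 2, $|f'|\le C|f|$, and (II) follows from Gronwall's inequality.

From now on, set
$$h=r^{1/(2\beta)},\qquad T=nhr=(r/r_*)^{1+1/(2\beta)}.$$
Let $\nu=\lfloor1/h\rfloor$ for integrated loss and $\nu=1$ for pointwise loss. Define
$$\Delta_k(r)=r\,T^{-\lfloor k/2\rfloor}\,\nu^{-\lfloor k/4\rfloor}. \tag{4}$$
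The positive constants in Theorems 2 and 3 depend only on $k,\beta,L,\kappa,C_1$ and $x_0$.

**Theorem 2 (Lower Bound).** *Assume (I)–(III), with either loss. For all large $n$ there is a law $P^*\in\mathcal G_k$ with the following property. If*
$$\sup_{g\in\mathcal F}E_{g,P_0}\|\hat g-g\|^2\le r,$$
*then at every $g_0\in\mathcal M$,*
$$E_{g_0,P^*}\|\hat g-\tilde g\|^2\ge c\,\Delta_k(r)\qquad\text{and}\qquad E_{g_0,P^*}\|\hat g-g_0\|^2\ge c\,\Delta_k(r).$$

The hypothesis involves independent Gaussian errors only. The law $P^*$ depends on neither the estimator nor $g_0$.

**Theorem 3 (Attainment).** *Assume (I)–(III), with either loss. There are constants $\delta,C_0,C$ such that, for $r\ge C_0r_*$, all large $n$ and all $P\in\mathcal U_k$,*
$$\sup_{g\in\mathcal F}E_{g,P}\|\hat g_{\rm PT}-g\|^2\le r,\qquad \sup_{g\in\mathcal M}E_{g,P}\|\hat g_{\rm PT}-\tilde g\|^2\le C\,\Delta_k(r).$$
*Moreover, $\sup_{g\in\mathcal M}E_{g,P}\|\tilde g-g\|^2\le C/n$.*

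Thus (4) is the exact order of the mean squared distance from least squares that protection at level $r$ requires. The order is the same for $\mathcal G_k$ and for the much larger class $\mathcal U_k$.

### 5.3 Theoretical Comparison of Error Assumptions

In this subsection all expectations are maximized over $\mathcal G_k$. Call an estimator *rate-optimal* if its maximum risk over $\mathcal F$ is $O(r_*)$.

**Corollary 1 (Thresholds at Four and Eight).** *Assume (I) and (II), and use integrated loss.*

*(a) If $k\le3$, every rate-optimal estimator has risk of order $r_*$ at every solution.*

*(b) If $4\le k\le7$, some rate-optimal estimator has risk $O(1/n)$ on $\mathcal M$. However, every rate-optimal estimator has $\liminf nE\|\hat g-\tilde g\|^2>0$ at every solution.*

*(c) If $k\ge8$, some rate-optimal estimator has $nE\|\hat g-\tilde g\|^2\to0$ uniformly on $\mathcal M$.*

*(d) In Example 1, let $\lambda$ be known and let $c$ range over a nondegenerate compact interval. If $k\ge8$, some rate-optimal estimator has maximum risk at most $(1+o(1))/n$ on $\mathcal M$, as least squares does. If $k\le7$, every rate-optimal estimator satisfies*
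$$\liminf_{n\to\infty}\ n\sup_{g\in\mathcal M}E\|\hat g-g\|^2>1 .$$

**Corollary 2 (Pointwise Loss).** *Assume (I) and (II), use pointwise loss, and let $k\ge4$. Among estimators with risk $O(1/n)$ on $\mathcal M$, the best order of the maximum risk over $\mathcal F$ is*
$$s_n=n^{-2\beta/\{2\beta+m/(m-1)\}} .$$

Table 1 lists the orders for twice differentiable functions.

| $k$ | Integrated loss: least $E\lVert\hat g-\tilde g\rVert^2$ on $\mathcal M$, given risk $O(n^{-4/5})$ on $\mathcal F$ | Pointwise loss: least risk on $\mathcal F$, given risk $O(1/n)$ on $\mathcal M$ |
|---|---|---|
| 2, 3 | $n^{-4/5}$ | not $o(n^{-1/2})$ |
| 4, 5 | $n^{-1}$ | $n^{-2/3}$ |
| 6, 7 | $n^{-1}$ | $n^{-8/11}$ |
| 8, 9 | $n^{-6/5}$ | $n^{-3/4}$ |

*Table 1. Consequences of Theorems 2 and 3 for $\beta=2$.*

## 6. Discussion

In the setting of Theorem 1, the variance found by Ge and Braun is a limit for all estimators with the same protection. Improving on it requires a stronger assumption on the errors. By Corollary 1, Gaussian errors that are independent three at a time still allow no gain in order for a rate-optimal estimator.

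The thresholds have a simple source. With probability of order $T^{-m}\nu^{-j}$, the errors can imitate a smooth departure from the equation plus independent noise. A protected estimator must follow that departure, and it then loses an amount of order $r$. For integrated loss and $r\asymp r_*$, this amount is of order $\nu/n$. One factor $1/\nu$ in the probability restores the parametric rate, and a second restores the constant. Each factor takes four orders of independence.

The lower bound also applies to adaptation in general. Take $\mathcal M=\{0\}$ in Corollary 1(a). Then no estimator is rate-optimal over $\mathcal G_3$ for two different integers $\beta\ge2$, even under integrated loss.

The lower bounds are worst-case statements, with error laws that depend on $n$. They do not apply when full independence is known. We have not determined the constants in Theorems 2 and 3, or the trade-off for allowances of order $n^{-1/2}$ and larger.

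## Appendix: Proofs of Theorems

Functions are identified with their vectors of values at the design points when they are added to data or errors.

### A.1 Proof of Theorem 1

(a) The weights $w_i$ in (2) satisfy
$$w_i=(1+O(h))\frac{K(u_i/h)}{\sum_lK(u_l/h)},\qquad \sum_iw_ie_p(\lambda u_i)=1 .$$
The variance is therefore $(1+o(1))V_h$. For $g\in\mathcal D$ and $|u|\le h$, variation of constants gives
$$|g(x_0+u)-g(x_0)e^{\lambda u}|\le L|u|e^{|\lambda|h}.$$
Also $e^{\lambda u}-e_p(\lambda u)=O(h^{p+1})$ and $\int|u|K(u)\,du=1/3$. The absolute bias is thus at most $(1+o(1))Lh/3$ on $\mathcal D$, and it is $O(h^{p+1})$ at $g_0$.

(b) Let
$$v(x)=\frac{L\,(h-|x-x_0|)_+}{1+|\lambda|h}.$$
Then $g_0\pm v\in\mathcal D$ for large $n$. Put
$$a^2=\sum_iv(x_i)^2\sim\tfrac23nL^2h^3,\qquad s=\sqrt{1+a^2},\qquad \mathbf e=(v(x_i)/a)_{i\le n}.$$
Consider data $y=g_0+\eta\mathbf e+\xi$, where $\xi$ is standard Gaussian on $\mathbf e^\perp$ and independent of the scalar $\eta$. If $\eta$ has mean $\theta a$ and variance one, this is model (1) with regression function $g_0+\theta v$ and errors in $\mathcal V$.

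For $\theta=\pm1$, let $\eta$ take the values $\pm s$ with mean $\theta a$. For $\theta=0$, let it take each of the values $\pm s$ with probability $1/(2s^2)$, and the value zero otherwise. The variance is one in all three cases.

On the two points $\eta=\pm s$, we can write
$$E_\xi\{\hat g(x_0)-g_0(x_0)\}/v(x_0)=b_0+b\eta/a$$
for some numbers $b_0,b$. By Jensen's inequality, the average of the risks at $\theta=\pm1$ is at least $v(x_0)^2\varphi(b)$, where
$$\varphi(b)=(1-b)^2+b^2/a^2.$$
Likewise, the risk at $\theta=0$ is at least $v(x_0)^2b^2/a^2$.

We have $r_h\sim v(x_0)^2\varphi(2/3)$ and $\liminf a^2\ge2$. The hypothesis therefore gives
$$o(1)\ge\varphi(b)-\varphi(\tfrac23)=\Big(\frac4{3a^2}-\frac23\Big)(b-\tfrac23)+(1+a^{-2})(b-\tfrac23)^2 .$$
The first coefficient is at most $o(1)$, so $b\ge2/3-o(1)$. Since $\tfrac49v(x_0)^2/a^2\sim V_h$, the result follows. ∎

### A.2 Three Lemmas

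For $z\in\mathbb R^n$, put $Z_l=z_1+\dots+z_l$ and
$$N(z)=n^{-1}|Z_n|+n^{-2}\sum_{l<n}|Z_l| .$$

**Lemma 1 (Least Squares).** *Assume (I) and (II), and let $n$ be large. If $y=g_0+z$ with $g_0\in\mathcal M$, then $\|\tilde g-g_0\|_\infty\le4C_1^2N(z)$. For errors in $\mathcal U_k$, $EN(\varepsilon)^{2m}\le Cn^{-m}$.*

*Proof.* Let $f=\tilde g-g_0$. By (II), the sum $n^{-1}\sum f(x_i)^2$ differs from $\|f\|_2^2$ by at most $2C_1^2\|f\|_2^2/n$. The least squares inequality and summation by parts give
$$\tfrac12\|f\|_2^2\le\frac1n\sum_if(x_i)^2\le\frac2n\sum_iz_if(x_i)\le2(\|f\|_\infty+\|f'\|_\infty)N(z).$$
Applying (II) twice proves the first claim.

For $z=\varepsilon$, the moment $EZ_l^{2m}$ is the same as for independent errors with the same marginals. It is at most $Cn^m$ by the Marcinkiewicz–Zygmund inequality. Minkowski's inequality proves the second claim. ∎

In the next two lemmas, expectations, norms and densities refer to the uniform law on a cube $\{-1,1\}^n$. The Fourier coefficient of $f$ at a set $S$ is $E[f(b)\prod_{i\in S}b_i]$, and its degree is $|S|$. Lemma 2 is a standard duality argument; compare [17].

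**Lemma 2 (Bounded Extension).** *If $G$ has degree at most $s$, there is a function $H$ with the same Fourier coefficients in degrees $0,\dots,s$ and with $\|H\|_\infty\le3^s\|G\|_2$.*

*Proof.* Bonami's inequality [5] states that $\|f\|_4\le3^{s/2}\|f\|_2$ for $f$ of degree at most $s$. Together with $\|f\|_2^2\le\|f\|_1^{2/3}\|f\|_4^{4/3}$, it gives $\|f\|_2\le3^s\|f\|_1$. On these polynomials, the functional $f\mapsto E[fG]$ therefore has $L^1$ norm at most $3^s\|G\|_2$. Extend it by the Hahn–Banach theorem, and let $H$ represent the extension. ∎

**Lemma 3 (Hiding a Signal in the Signs).** *Let $I_1,\dots,I_d$ be disjoint index sets and let $\tau\ge1$. Suppose $t_i\in[-1,1]$ and $\sum_{i\in I_l}t_i^2\le\tau$ for each $l$. Define the density*
$$Q=\prod_{l=1}^dq_l,\qquad q_l(b)=\frac12\prod_{i\in I_l}(1+t_ib_i)+\frac12\prod_{i\in I_l}(1-t_ib_i).$$
*There is a density $\Phi$ under which any $2m+1$ signs are independent and uniform, and such that*
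$$\Phi\ge\alpha Q,\qquad E(\Phi-2)_+\le d^{-j},\qquad\text{where }\ \alpha=\frac1{C_m\tau^md^{\,j}}$$
*and $C_m=3^{2m+1}2^{m/2}(1+9^m)$. It can be chosen as a Borel function of $t$.*

*Proof.* **Step 1: a density with reversed correlations.** The coefficient of $q_l$ at $S\subset I_l$ is $\prod_{i\in S}t_i$ if $|S|$ is even, and zero otherwise. Its squared coefficients of degree $2u$ thus sum to at most $\tau^{2u}$.

Apply Lemma 2, on the coordinates in $I_l$, to the degree-two part of $q_l$. Averaging the result over $b$ and $-b$ gives an even function $H_l$. It has mean zero, the same degree-two part as $q_l$, and $|H_l|\le9\tau$. Put
$$q_l^-=1-\frac{H_l}{9\tau},\qquad Q^-=\prod_lq_l^- .$$
Each $q_l^-$ is an even density whose nonconstant squared coefficients sum to at most one.

**Step 2: cancellation.** Let
$$W=\begin{cases}Q,&m\text{ even},\\ Q+(9\tau)^mQ^-,&m\text{ odd}.\end{cases}$$
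Consider a set $S$ with $|S|\le2m+1$. The coefficients of $Q$ and $Q^-$ at $S$ vanish unless $S$ lies in the union of the blocks and meets each block in an even number of points. Such a set meets $s\le m$ blocks.

If $s=m$, it has exactly two points in each block that it meets. The coefficient of $Q^-$ is then $(-9\tau)^{-m}$ times that of $Q$. For odd $m$, the coefficient of $W$ is therefore zero. For either parity, only sets with $s\le2j$ contribute to $W$.

For a given $s$, there are at most $d^s$ choices of blocks. There are $\binom ms$ choices of positive integers $u_1,\dots,u_s$ with sum at most $m$, where $2u_1,\dots,2u_s$ are the sizes of the intersections. The corresponding squared coefficients sum to at most $\binom msd^s\tau^{2m}$ for $Q$, and to at most $\binom msd^s$ for $Q^-$. Hence the part $G$ of $W$ of degree at most $2m+1$ satisfies
$$\|G\|_2\le2^{m/2}(1+9^m)\,\tau^md^{\,j}.$$

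**Step 3: repair.** By Lemma 2, there is $H$ with $|H|\le1/\alpha$ that has the same coefficients as $W$ through degree $2m+1$. Set
$$\Phi=1+\alpha(W-H).$$
Then $\alpha W\le\Phi\le2+\alpha W$ and $E\Phi=1$. All coefficients of degrees $1,\dots,2m+1$ vanish, which is the required independence. Also $W\ge Q$ and $\alpha EW\le d^{-j}$.

The pairs $(t,\Phi)$ that satisfy the conclusions form a compact set with nonempty fibres, so a Borel selection exists. ∎

### A.3 Proof of Theorem 2

**Step 1: the alternatives.** Fix a smooth $\psi$ supported in $(0,1)$ with $|\psi|\le1$, $\psi(1/2)=1$ and $\int\psi=0$. Put $a=A\sqrt r$ and $\ell=Bh$, for constants $A,B\ge1$.

For integrated loss, take $d=\lfloor1/\ell\rfloor$ disjoint intervals $(c_l,c_l+\ell)$ in $[0,1]$. For pointwise loss, take $d=1$ interval of length $\ell$ centred at $x_0$. In both cases $d\le\nu$. For $\omega\in\{-1,1\}^d$, let
$$v_\omega(x)=a\sum_{l=1}^d\omega_l\,\psi\big((x-c_l)/\ell\big).$$
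Choose $A$ so that $\|v_\omega\|\ge10\sqrt r$ for large $n$. Since $a\ell^{-\beta}=AB^{-\beta}$, we can then choose $B$ so that $v_\omega\in\mathcal F(L/2)$. Thus $g_0+v_\omega\in\mathcal F$ for all $g_0\in\mathcal M$.

Each bump integrates to zero, so $|\int_0^xv_\omega|\le a\ell$ for all $x$. Comparing sums with integrals gives
$$N(v_\omega)\le C\Big(a\ell+\frac a{n\ell}\Big)=o(\sqrt r). \tag{5}$$

**Step 2: moving the signal into the signs.** Let $P_1$ be the law of $v_\omega+\xi$, where $\omega$ is uniform and $\xi\sim P_0$ is independent of it. Let $P_2$ have density
$$E_\omega\prod_i\{1+\tanh(v_\omega(x_i)z_i)\}$$
with respect to $P_0$.

With $\phi$ the standard normal density, $\phi(z)(1+\tanh\mu z)$ is a probability density, and
$$\phi(z-\mu)=\phi(z)(1+\tanh\mu z)\,e^{-\mu^2/2}\cosh\mu z .$$
Since $\log\cosh u\le u^2/2$, the Kullback–Leibler divergence of $N(\mu,1)$ from that density is at most $\mu^4/2$. Additivity, convexity and Pinsker's inequality give
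$$\mathrm{TV}(P_1,P_2)\le\tfrac12\sqrt{na^4}\to0,$$
by (III).

Write $z_i=\rho_ib_i$ with $\rho_i=|z_i|$. Let $I_l$ index the design points in the $l$th interval, and put
$$t_i=\tanh\{a\rho_i\,\psi((x_i-c_l)/\ell)\},\qquad i\in I_l.$$
Under $P_2$, the magnitudes $\rho$ have the same law as under $P_0$. Given $\rho$, the signs have the density $Q$ of Lemma 3.

**Step 3: the error law.** Let $\Omega$ be the event that $\sum_{i\in I_l}\rho_i^2\le2|I_l|$ for all $l$. By Chebyshev's inequality,
$$P_2(\Omega^c)=P_0(\Omega^c)\le\sum_l\frac2{|I_l|}=O\Big(\frac1{nh^2}\Big)\to0,$$
because $h\ge n^{-1/5}$. On $\Omega$, Lemma 3 applies with $\tau=4a^2n\ell=4A^2BT\ge1$.

Define $P^*$ as follows. Draw $\rho$ as under $P_0$. On $\Omega$, draw the signs from $\Phi$. Off $\Omega$, draw them uniformly.

Given $\rho$, any $2m+1\ge k$ signs are independent and uniform. Hence $P^*\in\mathcal G_k$. For every Borel set $\mathcal E$, Lemma 3 gives
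$$P^*(\mathcal E)\ge\alpha P_2(\mathcal E\cap\Omega)\ge\alpha\{P_1(\mathcal E)-o(1)\},\qquad \alpha\ge cT^{-m}\nu^{-j}, \tag{6}$$
$$P^*(\mathcal E)\le2P_0(\mathcal E)+d^{-j}. \tag{7}$$
The $o(1)$ term does not depend on $\mathcal E$.

**Step 4: the risk.** Let the data be $g_0+v_\omega+\xi$. By the hypothesis and Markov's inequality,
$$\|\hat g-g_0-v_\omega\|\le2\sqrt r\quad\text{with probability at least }3/4. \tag{8}$$
Lemma 1, (5) and $nr\to\infty$ show that $\|\tilde g-g_0\|\le\sqrt r$ with probability tending to one, uniformly in $g_0$.

Let $\mathcal E$ be the set of $z$ for which the data $g_0+z$ give both $\|\hat g-\tilde g\|^2\ge r$ and $\|\hat g-g_0\|^2\ge r$. Since $\|v_\omega\|\ge10\sqrt r$, we have $P_1(\mathcal E)\ge3/4-o(1)$. By (6), $P^*(\mathcal E)\ge\alpha/2$ for large $n$. Both expectations in the theorem are therefore at least $r\alpha/2\ge c\Delta_k(r)$. ∎

### A.4 Proof of Theorem 3

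The last assertion follows from Lemma 1.

Write $\bar g(x)=\sum_iw_i(x)y_i$ and $h_1=\delta h$. We use the standard properties of local polynomial weights on an equispaced design [18, Proposition 1.12 and Lemmas 1.3 and 1.5]. If $h_1\to0$ and $nh_1\to\infty$, then for large $n$ and all $x\in[0,1]$:

- the weights reproduce polynomials of degree $\beta-1$;
- $|w_i(x)|\le C/(nh_1)$;
- $w_i(x)=0$ when $|x_i-x|>h_1$.

The squared bias is thus at most $C\delta^{2\beta}r$ on $\mathcal F$. Fix $\delta$ so that this is at most $r/100$.

Put $V=1/(nh)=r/T$ and
$$X=\Big\|\sum_iw_i\varepsilon_i\Big\|^2=\varepsilon^\top\Gamma\varepsilon,\qquad\mu=EX .$$
The matrix $\Gamma$ is positive semidefinite with $\operatorname{tr}\Gamma\le CV$, so $\mu\le CV$. Fix $C_0$ so that $\mu\le r/100$. Since $\|\hat g_{\rm PT}-\bar g\|^2\le r/4$ always,
$$E\|\hat g_{\rm PT}-g\|^2\le r/2+2E\|\bar g-g\|^2\le r/2+4r/100\le r .$$

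Next we bound the Frobenius norm of $\Gamma$. For integrated loss, the Cauchy–Schwarz inequality gives
$$\int\Big(\sum_iw_iz_i\Big)^2\le C\sum_iz_i^2\int|w_i|\le\frac Cn\sum_iz_i^2 .$$
Hence $\|\Gamma\|_F^2\le\|\Gamma\|_{\rm op}\operatorname{tr}\Gamma\le CV^2h$. For pointwise loss, $\|\Gamma\|_F=\operatorname{tr}\Gamma$. In both cases,
$$\|\Gamma\|_F\le CV\nu^{-1/2}. \tag{9}$$

Now let $g\in\mathcal M$ and $Y=\|\tilde g-g\|^2$. Then
$$\|\bar g-\tilde g\|\le\sqrt r/10+\sqrt X+\sqrt Y.$$
If the left side exceeds $\sqrt r/2$, it is at most $\tfrac52\sqrt{\max(X,Y)}$, and $\max(X,Y)>r/25$. Therefore
$$\|\hat g_{\rm PT}-\tilde g\|^2\le7X\,1\{X>r/25\}+7Y\,1\{Y>r/25\}.$$
By Lemma 1, the second term has expectation at most
$$Cr^{1-m}n^{-m}=CrT^{-m}h^m\le C\Delta_k(r).$$

When $X>r/25$, we have $X-\mu\ge X/2$. Since $X\ge0$ everywhere,
$$X\,1\{X>r/25\}\le Cr^{1-m}X^{m-2j}(X-\mu)^{2j}.$$
The right side is a polynomial of degree at most $2m$ in the errors. Its expectation is thus unchanged if the errors are replaced by independent variables with the same marginals.

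For $m=1$, this expectation is at most $CV$. For $m\ge2$, Whittle's inequality [19] for independent mean-zero variables states that
$$E|X-\mu|^m\le C\,\|\Gamma\|_F^m\max_iE\varepsilon_i^{2m},$$
with $C$ depending only on $m$. By (9), $E|X-\mu|^m\le CV^m\nu^{-m/2}$ and $EX^m\le CV^m$ under independence. Hölder's inequality then gives $EX^{m-2j}(X-\mu)^{2j}\le CV^m\nu^{-j}$. In all cases,
$$E[X\,1\{X>r/25\}]\le Cr^{1-m}V^m\nu^{-j}=C\Delta_k(r).\qquad∎$$

### A.5 Proof of Corollary 1

Let $r$ be a sufficiently large constant multiple of $r_*$. Then $T\asymp1$ and $\Delta_k(r)\asymp n^{-1}h^{j-1}$. Parts (a)–(c) are Theorems 2 and 3 with $j=0$, $j=1$ and $j\ge2$.

For (d), write the solutions as $\theta u$, where $u$ is $e^{\lambda x}$ normalized in $L^2[0,1]$. Let $\theta^*$ be the unrestricted least squares coefficient. Its variance is $\varsigma^2=1/\sum_iu(x_i)^2\sim1/n$. Restricting it to the parameter interval cannot increase the loss, so (c) proves the claim for $k\ge8$.

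For the other claim it suffices to treat $k=7$, since $\mathcal G_7\subset\mathcal G_k$ for $k\le7$. Suppose that a rate-optimal estimator has maximum risk at most $(1+o(1))/n$ on $\mathcal M$ along a subsequence. Put $\hat\theta=\int\hat gu$ and $\zeta=\hat\theta-\theta^*$. The loss splits as
$$\|\hat g-\theta u\|_2^2=(\hat\theta-\theta)^2+\|\hat g-\hat\theta u\|_2^2. \tag{10}$$

Give $\theta$ a smooth prior density $\pi$ that vanishes at the endpoints and has finite Fisher information $\mathcal I$. Under $P_0$, the score for $\theta$ is $(\theta^*-\theta)/\varsigma^2$. Integration by parts in $\theta$ gives
$$E[\zeta(\theta^*-\theta)]=-\varsigma^2E[\zeta\,\pi'(\theta)/\pi(\theta)].$$
Hence
$$E(\hat\theta-\theta)^2\ge\varsigma^2+\tfrac12E\zeta^2-2\mathcal I\varsigma^4 .$$
It follows that $nE\zeta^2\to0$. We can therefore choose $\theta_n$ with $nE_{\theta_n,P_0}\zeta^2\to0$.

Now work at $\theta_n$ under $P^*$. Here $j=1$ and $d\to\infty$, so (7) shows that $\sqrt n\,\zeta\to0$ in probability. The variable $Z=\sqrt n(\theta^*-\theta_n)$ has $EZ^2\to1$ and bounded fourth moment, because $P^*\in\mathcal G_4$. Choose $\eta_n\to0$ so that $\mathcal A_n=\{\sqrt n|\zeta|>\eta_n\}$ has probability tending to zero. Then
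$$nE(\hat\theta-\theta_n)^2\ge EZ^2-E[Z^21_{\mathcal A_n}]-2\eta_nE|Z|\to1 .$$

For the second term in (10), integration by parts gives $|\int v_\omega u|\le Ca\ell=o(\sqrt r)$. On the event in (8), the distance of $\hat g$ from the span of $u$ is therefore at least $\sqrt r$. By (6),
$$nE_{\theta_n,P^*}\|\hat g-\hat\theta u\|_2^2\ge nr\alpha/2\ge c>0 .$$
The risk is thus at least $(1+c-o(1))/n$, a contradiction. ∎

### A.6 Proof of Corollary 2

For pointwise loss,
$$n\Delta_k(r)=(s_n/r)^{m-1+m/(2\beta)} .$$
Since $\beta\ge2$ and $m\ge2$, we have $s_n/r_*\to\infty$ and $ns_n^2\to0$. Theorem 3 with $r=s_n$ gives attainment.

Conversely, suppose the maximum risk over $\mathcal F$ is $o(s_n)$ along a subsequence. Apply Theorem 2 there, with $r$ equal to the larger of that risk and $r_*$. Then $n\Delta_k(r)\to\infty$, so the risk on $\mathcal M$ is not $O(1/n)$. ∎
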